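# A Sharp Regularity Threshold for Lagrangian New-Physics Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural New-Physics Detector (NNPhD) reports new physics when a force lies at positive distance from all Lagrangian forces. We ask which norms make this distance positive for every smooth, time-independent force that fails Douglas's algebraic test, as generic forces in $n\ge2$ degrees of freedom do. We prove that the Sobolev norm $W^{s,p}$ does so if and only if $s\ge1$. For $n=2$, the failure below this threshold is locally total. Near any non-equilibrium state, every smooth force is a limit of Lagrangian forces in each Hölder norm $C^s$ with $s<1$, with indefinite mass matrices of condition number close to 1. For $n\ge3$, in contrast, any fixed bound on the condition number makes even the $L^2$ distance positive for forces that fail the test. The gravitational-radiation force used to demonstrate NNPhD fails the test. Yet for weak radiation it is a uniform limit of Lagrangian forces on an entire tube of nearly circular orbits.

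## I. Introduction

Evidence for new physics should survive small errors in the data. An observed force must therefore differ from every conservative force by a definite margin.

NNPhD, introduced by Liu *et al.* [1], measures this margin. It fits a force by a Lagrangian neural network [2] plus a black box, and penalizes the size of the black box with weight $\lambda$. Liu *et al.* prove, for any norm, that the fitting error changes at $\lambda=1$ from zero to the distance between the force and the Lagrangian model class. Their theorem does not say when this distance is positive. We determine how many derivatives the norm must control to guarantee this for generic forces, and when a well-conditioned mass matrix can replace those derivatives.

Whether a force is *exactly* Lagrangian is a classical question [3,4]. The closest earlier result on robustness is due to Kruglikov and Matveev [5]. They show that non-variational systems contain an open dense set in the $C^4$ topology ($C^5$ for $n=2$), and they leave the optimal regularity open. We lower the requirement to one integrable derivative and show that, locally, it cannot be lowered further.

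In machine learning, Yin *et al.* [6] obtain a minimal decomposition by assuming that nearest points in the model class exist. That assumption fails in our examples. Other work penalizes violations of the Helmholtz conditions [7] or unphysical signs of the mass matrix [8], or proves identifiability for models of a prescribed mechanical form [9].

Several ingredients are borrowed. Indefinite kinetic terms for friction go back to Bateman [10], who doubles the coordinates, whereas we add none. Lagrangians built from first integrals, and non-standard Lagrangians for one-dimensional friction, are well known [11]. Exponentials of a large complex phase come from complex geometrical optics [12], and our estimate along flows is in the spirit of [13]. The difference between $n=2$ and $n\ge3$ comes from the injectivity theorems of Zorich and of Martio, Rickman and Väisälä [14].

Section II sets up the problem and states the theorems. Section III applies them to physical examples, and the appendices contain the proofs.

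## II. Method

### A. Notation

We study $\ddot q=f(q,v)$, where $v=\dot q\in\mathbb R^n$, and write $x=(q,v)$. The data cover an open ball $\Omega\subset\mathbb R^{2n}$, and $f$ is smooth near $\overline\Omega$. Subscripts $q,v$ denote derivatives, and
$$\Gamma=v\cdot\partial_q+f\cdot\partial_v$$
is the derivative along the motion. An *equilibrium* is a state with $v=f=0$.

A *Lagrangian* is a smooth function $L$ on $\Omega$ whose mass matrix $g=L_{vv}$ is invertible there. As in [1], $g$ need not be positive. Its force is $f_L=g^{-1}[L_q-(v\cdot\partial_q)L_v]$, so
$$g\,(f-f_L)=\Gamma L_v-L_q.\tag{1}$$

### B. The detection signal

For $s\ge0$ and $1\le p\le\infty$, define
$$J_{s,p}(f)=\inf_L\|f-f_L\|_{W^{s,p}(\Omega)}.$$
Here $W^{0,p}=L^p$, and $W^{s,\infty}=C^s$ for $0<s<1$. By the triangle inequality, the NNPhD loss satisfies
$$\inf_{L,f_{\rm n}}\big(\|f-f_L-f_{\rm n}\|+\lambda\|f_{\rm n}\|\big)=\min(1,\lambda)\,J_{s,p}(f).$$
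Thus the transition at $\lambda=1$ is present exactly when $J_{s,p}(f)>0$. In that case we say that $f$ is *detected*.

We write $J^K_{s,p}$ for the same infimum over Lagrangians whose condition number $\|g\|\|g^{-1}\|$ is at most $K$ at every point. This does not restrict the overall scale of $g$, which may vary from point to point.

### C. Obstructed forces

Define the matrices
$$N=-\tfrac12f_v,\qquad \Phi_0=-f_q-\Gamma N-N^2,\qquad \Phi_{j+1}=\Gamma\Phi_j+[N,\Phi_j].\tag{2}$$

**Definition.** The force $f$ is *obstructed* at $x$ if $G=0$ is the only symmetric matrix for which $G\Phi_0(x)$, $G\Phi_1(x)$ and $G\Phi_2(x)$ are all symmetric.

This is Douglas's test [3,4], and it involves four derivatives of $f$. The obstructed states form an open set. For $n\ge2$, a generic force is obstructed at any given state with $v\neq0$ (Appendix D).

### D. The regularity phase transition

**Theorem 1.** *Let $n=2$ and $K>1$, and let $f$ be smooth near a non-equilibrium state $x_0$. There is a ball $\Omega$ centered at $x_0$ on which $J^K_{s,p}(f)=0$ for all $s<1$ and all $p$.*

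**Theorem 2.** *Let $n\ge2$.*

*(a) If $f$ is obstructed at some point of $\Omega$, then $J_{1,1}(f)>0$. Hence $J_{s,p}(f)>0$ for all $s\ge1$ and all $p$.*

*(b) There is a force, obstructed at every point of some ball $\Omega$, with $J_{s,p}(f)=0$ for all $s<1$ and all $p$.*

These theorems have three consequences.

1. *The minimal decomposition need not exist.* For an obstructed planar force near a non-equilibrium state, the $L^p$ infimum is zero and is not attained. The conservative component in Definition II.1 of [1] is then undefined.
2. *More data in the same region cannot help.* The ball in Theorem 1 does not shrink with the accuracy, and the error is uniformly small on it. Wide softplus networks inherit this, since they approximate smooth functions in $C^3$ on compact sets [16, Thm. 4.1].
3. *One derivative repairs the loss.* Adding the mean absolute error of the force's Jacobian detects every obstructed force, although the obstruction involves four derivatives.

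For $n=2$ we also obtain the exact rate at which the signal fades as the model is allowed to become rougher.

**Corollary 1.** *Let $n=2$, and let $f$ be obstructed at a state with $v\ne0$. On a sufficiently small ball around that state, for every $p$ and every integer $k\ge2$,*
$$\inf\{\|f-f_L\|_{L^p}:\ \|f_L\|_{C^k}\le R\}\asymp R^{-1/(k-1)}\qquad(R\to\infty).$$

### E. The role of dimension

Inverting the mass matrix is a source of training instability [1,8], so it is natural to bound its condition number. By Theorem 1, this does not restore detection for $n=2$. In every higher dimension it does.

**Theorem 3.** *Let $n\ge3$ and $1\le K<\infty$, and let $f$ be obstructed at some point of $\Omega$. Then $J^K_{0,2}(f)>0$. The same holds for $n=2$ if the mass matrices are also required to be positive definite.*

| Mass matrices allowed | Norm | $n=2$ | $n\ge3$ |
|---|---|---|---|
| All | $s\ge1$ | all detected | all detected |
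| All | $s<1$ | all missed locally | some missed |
| Condition number $\le K$ | $s<1,\ p\ge2$ | all missed locally | all detected |
| The same, and positive definite | $p\ge2$ | all detected | all detected |

**Table I.** Detection of obstructed forces, for $K>1$. "Locally" means on a small ball around any non-equilibrium state.

## III. Results for physical examples

### A. Friction

Consider a planar particle in an inhomogeneous medium, with $f=-C(q)v$ and $C=U_{qq}$ for any smooth $U(q)$. The vector $(\phi_1,\phi_2)=v+U_q$ is conserved. Set
$$L=e^{\kappa\phi_1}\cos\kappa\phi_2,\qquad S_\vartheta=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\-\sin\vartheta&-\cos\vartheta\end{pmatrix}.$$
With $\vartheta=\kappa\phi_2$, the mass matrix is $\kappa^2e^{\kappa\phi_1}S_\vartheta$, which has condition number 1. Equation (1) gives, on all of $\mathbb R^4$,
$$f_L=-C(q)v+\frac1\kappa\,S_\vartheta\,C(q)\begin{pmatrix}\cos\vartheta\\-\sin\vartheta\end{pmatrix}.$$
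The error is at most $\|C(q)\|/\kappa$. For ordinary linear damping, $f_L=-\gamma v+(\gamma/\kappa,0)$.

### B. Gravitational radiation

In suitable units, the planar inspiral model of [1] is
$$\ddot q=-\frac{q}{|q|^3}-\beta|v|^8v.\tag{3}$$

**Proposition 1.** *(a) For every $\beta>0$, the force (3) is obstructed on a dense open subset of $\{q\ne0\}$.*

*(b) Fix $0<\ell_1<\ell_2$. There are $\zeta_0,\beta_0>0$ with the following property. Let $\Sigma$ be the set of states with angular momentum in $[\ell_1,\ell_2]$ and eccentricity at most $\zeta_0$. For $0<\beta<\beta_0$, the force (3) is a limit of Lagrangian forces in $C^s(\Sigma)$ for every $s<1$.*

An initially circular orbit makes of order $1/\beta$ revolutions while crossing $\Sigma$. The signal can therefore vanish for data covering many revolutions and any prescribed amount of orbital decay.

## IV. Conclusion

One derivative in the loss is necessary and sufficient for NNPhD to detect all obstructed forces. A bound on the condition number alone can replace that derivative for $n\ge3$, but not for $n=2$.

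These results concern the best possible fit. They do not predict what gradient descent finds, so they do not contradict the experiments of [1]. Our approximating mass matrices are indefinite, and their scale varies exponentially. Obstruction is also only a sufficient condition for being non-Lagrangian, and our lower bounds say nothing about unobstructed forces. We leave open whether generic forces with $n\ge3$ are locally uniform limits of unrestricted Lagrangian forces.

## Appendix A: Proof of Theorem 1

Write $z=q_1+iq_2$, $w=v_1+iv_2$ and $c=(1,i)^T$. Since $C^{s'}\subset W^{s,p}$ for $s<s'<1$, it suffices to approximate in Hölder norms.

**Lemma 1.** *Let $\phi=\phi_1+i\phi_2$ be smooth near a compact set $\Sigma\subset\mathbb R^4$. Suppose that $\Gamma\phi=0$ and that $A=\partial(\phi_1,\phi_2)/\partial v$ is invertible there. For large $\kappa$, the function $L=\operatorname{Re}e^{\kappa\phi}$ is a Lagrangian near $\Sigma$. Its condition number is at most $\|A\|^2\|A^{-1}\|^2+o(1)$, and*
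$$\|f-f_L\|_{C^s(\Sigma)}\le C_s\,\kappa^{s-1}\qquad(s\ge0).$$

*Proof.* We have $\phi_v=A^Tc$ and $\operatorname{Re}(e^{i\vartheta}cc^T)=S_\vartheta$. With $\vartheta=\kappa\phi_2$,
$$g=\kappa^2e^{\kappa\phi_1}\big[A^TS_\vartheta A+\kappa^{-1}\operatorname{Re}(e^{i\vartheta}\phi_{vv})\big].$$
Since $S_\vartheta$ is orthogonal, the claims about $g$ follow. Because $\Gamma\phi=0$,
$$\Gamma L_v-L_q=\kappa e^{\kappa\phi_1}\operatorname{Re}\big[e^{i\vartheta}(\Gamma(\phi_v)-\phi_q)\big].$$
By (1), $f-f_L=\kappa^{-1}E(x,\kappa\phi_2(x),\kappa^{-1})$, where $E$ is smooth, independent of $\kappa$, and periodic in its second argument. Derivatives of order $j$ are therefore $O(\kappa^{j-1})$ on a fixed neighborhood of $\Sigma$. Interpolation gives non-integer $s$. ∎

**Moving states.** Let $x_0=(q_0,v_0)$ with $v_0\ne0$. The hyperplane $(q-q_0)\cdot v_0=0$ is transverse to $\Gamma$ near $x_0$. Solve $\Gamma\phi=0$ with $\phi=w$ on this hyperplane. Then $A(x_0)=I$, and Lemma 1 proves the theorem on a small ball.

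**States of rest.** Let $v_0=0$ and $f(x_0)\ne0$. Lemma 1 cannot apply, since $\Gamma\phi=0$ forces $Af=0$ at $x_0$. We use a variant.

**Lemma 2.** *Let $u$ and $b\neq0$ be smooth complex functions near $\Sigma$ with $w=bu$ and $\Gamma u=b$. Suppose that the real Jacobian $A$ of $v\mapsto u$ is invertible. Then the conclusions of Lemma 1 hold for $L=\operatorname{Re}\Lambda$, where*
$$\Lambda=b\,e^{\kappa\phi}+\kappa\,w\,e^{\kappa z}I(u),\qquad \phi=z-\tfrac12u^2,\qquad I(u)=\int_0^ue^{-\kappa\xi^2/2}\,d\xi.$$

*Proof.* First, $\Gamma\phi=w-ub=0$. Using $w=bu$, we compute
$$\Lambda_v=e^{\kappa\phi}b_v+\kappa e^{\kappa z}I\,c,\qquad \Lambda_q=e^{\kappa\phi}(b_q+\kappa b\,c)+\kappa^2we^{\kappa z}I\,c.$$
Now $\Gamma(e^{\kappa z}I)=\kappa we^{\kappa z}I+be^{\kappa\phi}$ and $c=ub_v+bu_v$. Hence
$$\Gamma\Lambda_v-\Lambda_q=e^{\kappa\phi}\big(\Gamma(b_v)-b_q\big),\qquad \Lambda_{vv}=e^{\kappa\phi}\big(\kappa b\,u_vu_v^T+b_{vv}\big).$$
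The leading term of $g$ is $\kappa|b|e^{\kappa\phi_1}A^TS_\vartheta A$, with $\vartheta=\kappa\phi_2+\arg b$. The residual is again smaller by one power of $\kappa$, and we conclude as in Lemma 1. ∎

It remains to construct $u$ and $b$ for forces arbitrarily close to $f$. Put $F(q)=(f_1+if_2)(q,0)$, which is nonzero near $q_0$. Since $\Gamma w=F+O(|v|)$,
$$\sigma:=2w-\Gamma(w^2/F)=O(|v|^2).$$
Solve $\Gamma\rho=\sigma$ with $\rho=0$ on the transverse hyperplane $v\cdot f(x_0)=0$. The orbit through a nearby state $(q,v)$ meets this hyperplane within time $O(|v|)$, with speed $O(|v|)$ throughout. Thus $\rho=O(|v|^3)$. Since $\rho$ is smooth, $|D^j\rho|\le C|v|^{3-j}$ for $j\le2$.

Let $\chi$ be smooth, equal to 0 for $|v|\le\frac12$ and to 1 for $|v|\ge1$. For $\delta>0$, set
$$a=\frac1F+\chi(v/\delta)\frac{\rho}{w^2},\qquad u=w\sqrt a,\qquad b=\frac1{\sqrt a}.$$
We have $|D^j(a-1/F)|\le C|v|^{1-j}$ for $j\le2$, uniformly in $\delta$. On a small ball centered at $x_0$ and independent of $\delta$, the square root therefore has a smooth branch. On this ball $u$ is bounded in $C^2$, $b$ is bounded in $C^1$, and $u_v=\sqrt{1/F}\,c+O(|v|)$. Shrinking the ball makes the condition number of $A$ as close to 1 as we wish.

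Define a smooth real vector field $f_\delta$ by
$$f_\delta\cdot u_v=b-v\cdot u_q.$$
It is bounded in $C^1$ uniformly in $\delta$, and it satisfies the hypotheses of Lemma 2. For $|v|>\delta$ we have $\Gamma(u^2)=2w$, so $\Gamma u=b$ and $f_\delta=f$. The defining equation also gives $f_\delta=f$ at $v=0$. Hence $|f_\delta-f|\le C\delta$, and so $\|f_\delta-f\|_{C^s}\le C\delta^{1-s}$ for $s<1$.

Choosing $\delta$ small and then $\kappa$ large proves Theorem 1. ∎

**Equilibria must be excluded.** Around a hyperbolic sink, $(v,f)$ points strictly into a small ellipsoid. The same holds for $(v,f_L)$ if $f_L$ is uniformly close to $f$. This contradicts Liouville's theorem, by which the Lagrangian flow preserves $|\det g|\,dq\,dv$. So $J_{0,\infty}(f)>0$ on any ball around a sink.

## Appendix B: Proofs of Theorem 2(a) and Corollary 1

Suppose that $f_{L_\nu}\to f$ in $W^{1,1}(\Omega)$. Let $\varphi^t$ and $\varphi^t_\nu$ be the flows of $X=(v,f)$ and $X_\nu=(v,f_{L_\nu})$. Choose a closed ball $B$ of obstructed states, a closed ball $\Omega'\subset\Omega$, and $T,d>0$ such that $\varphi^t(B)$ stays inside $\Omega'$, at distance at least $d$ from its boundary, for $0\le t\le T$.

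**Step 1: the linearized flows converge along one orbit.** Put $\eta_\nu=|X_\nu-X|+|DX_\nu-DX|$, and fix a small $\epsilon>0$. For $x\in B$, let $\tau(x)$ be the supremum of the times $t\le T$ up to which the $X_\nu$-orbit of $x$ stays in $\Omega'$ and
$$\int_0^t\eta_\nu(\varphi_\nu^{r}x)\,dr<\epsilon.$$
Both $X$ and $DX$ are Lipschitz on $\Omega'$. Apply Gronwall's inequality first to the orbits and then to the linearized equations. For $t<\tau(x)$ this gives
$$|\varphi_\nu^tx-\varphi^tx|+|D\varphi_\nu^t(x)-D\varphi^t(x)|\le C\epsilon,\qquad \det D\varphi^t_\nu(x)\ge1/C,\tag{4}$$
with $C$ independent of $\nu$ and $\epsilon$.

Take $C\epsilon<d$, so that the orbit cannot reach $\partial\Omega'$. Then $\tau(x)<T$ implies that the integral equals $\epsilon$ at time $\tau(x)$. If this held for every $x\in B$, a change of variables would give
$$\epsilon|B|=\int_0^T\!\!\int_{\{\tau>t\}}\eta_\nu(\varphi_\nu^tx)\,dx\,dt\le CT\|\eta_\nu\|_{L^1},$$
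which is false for large $\nu$. So (4) holds on all of $[0,T]$ for some $x\in B$.

Let $\epsilon\to0$ and pass to a subsequence. We obtain $x_\nu\to x_*\in B$ with $D\varphi_\nu^t(x_\nu)\to D\varphi^t(x_*)$ for all $t\in[0,T]$.

**Step 2: a limiting two-form.** The flow $\varphi_\nu^t$ preserves the symplectic form $d((L_\nu)_v\cdot dq)$. This form vanishes on pairs of vectors in $V=\{0\}\times\mathbb R^n$. Its value at $x_\nu$ therefore vanishes on each subspace $D\varphi_\nu^t(x_\nu)^{-1}V$.

Normalize these values to unit norm and take a subsequential limit. The result is a nonzero antisymmetric form $\omega$ that vanishes on $D\varphi^t(x_*)^{-1}V$ for every $t\in[0,T]$.

**Step 3: Douglas's conditions.** Identify tangent vectors at $x_*$ with solutions of $\ddot\xi=f_q\xi+f_v\dot\xi$ along its orbit. Substitute $\xi=Py$, where $\dot P=-NP$ and $P(0)=I$. By (2), the equation becomes $\ddot y=-\Psi y$, where
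$$\Psi=P^{-1}\Phi_0P,\qquad \Psi^{(j)}(0)=\Phi_j(x_*).$$
Step 2 says that $\omega(y,\tilde y)=0$ whenever $y(t)=\tilde y(t)=0$. In terms of the data at time $t$, it follows that
$$\omega(y,\tilde y)=\dot y^TG\tilde y-y^TG^T\dot{\tilde y}+y^TH\tilde y,$$
with smooth matrices $G(t)$ and $H(t)=-H(t)^T$.

The left side does not depend on $t$. Differentiating and comparing coefficients gives
$$G=G^T,\qquad \dot G+H=0,\qquad G\Psi-\Psi^TG+\dot H=0.$$
The symmetric and antisymmetric parts of the middle equation give $\dot G=H=0$. Thus $G$ is constant, and it is nonzero because $\omega\ne0$. Moreover, $G\Psi(t)$ is symmetric for all $t$. Differentiating at $t=0$ shows that every $G\Phi_j(x_*)$ is symmetric. This contradicts the obstruction at $x_*$. ∎

**Proof of Corollary 1.** Let $e=f-f_L$. Theorem 2(a) and Sobolev interpolation [17, Thm. 5.2] give, for $R\ge1$,
$$0<J_{1,1}(f)\le C\|e\|_{L^1}^{1-1/k}\|e\|_{W^{k,1}}^{1/k}\le C'\|e\|_{L^p}^{1-1/k}R^{1/k}.$$
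This is the lower bound. For the upper bound, use Lemma 1 with $\kappa$ a small constant multiple of $R^{1/(k-1)}$. ∎

**Time-dependent systems.** In [5], both $f$ and $L$ may depend on $t$. Theorems 1 and 2(a) hold in that setting, on balls in $(t,q,v)$, once $\partial_t$ is added to $\Gamma$. For Theorem 1, apply Lemma 1 with $\phi=w$ at $t=t_0$. For Theorem 2(a), start all flows at $t_0$. They carry the symplectic form at time $t_0$ to the one at time $t$, which is all that Step 2 uses.

## Appendix C: Proof of Theorem 3

Let $P$ be a smooth map of a ball into $\mathbb R^n$ whose derivative has condition number at most $K$. Then $P$ is locally injective, and
$$\|DP\|^n\le K^{n-1}|\det DP|.\tag{5}$$
Up to a reflection, it is therefore quasiregular. We use two published facts about such maps.

**Injectivity [14].** For $n\ge3$, $P$ is injective on a concentric ball whose relative radius depends only on $n$ and $K$.

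**Compactness [15, §§19–21].** For $n\ge2$, consider injective maps $P_\nu$ of this kind on a fixed ball, with $P_\nu(v')=0$ and $|P_\nu(v'')|=1$ at two fixed points. A subsequence converges locally uniformly to an injective map into $\mathbb R^n$.

We will apply these facts to the Legendre maps $P=L_v(q,\cdot)$, for which $DP=g$. If $g$ is positive definite, $P$ is injective by convexity. This covers the case $n=2$ of the theorem.

**Lemma 3.** *Given $K$ and a ball $B_0\subset\mathbb R^n$, there are a smaller ball $B$, fields $\psi_1,\dots,\psi_m\in C_c^\infty(B;\mathbb R^n)$ and a constant $C$ such that*
$$\|DP\|_{L^2(B)}\le C|Y|,\qquad Y=\Big(\int_B\psi_\alpha\cdot(DP\,v)\,dv\Big)_{\alpha\le m},$$
*for every $P$ on $B_0$ as above, assumed injective if $n=2$.*

*Proof.* Choose $B$ so that all these maps are injective on the doubled ball. Choose test fields $\psi_1,\psi_2,\dots$ dense in $L^2(B;\mathbb R^n)$. If the claim fails, there is a counterexample $P_\nu$ for $m=C=\nu$.

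Translate and rescale $P_\nu$ as in the compactness statement. A subsequence converges uniformly on $\overline B$ to an injective map $P$. By (5) and injectivity,
$$\int_B\|DP_\nu\|^n\le K^{n-1}|P_\nu(B)|,$$
which is bounded. Hence $DP_\nu\rightharpoonup DP$ in $L^2(B)$, and each moment tends to zero. It follows that $(v\cdot\partial_v)P=0$ weakly. The continuous map $P$ is then constant on radial segments, contradicting injectivity. ∎

**Step 1: linear identities.** For a Lagrangian $L$, put $h=gf_L$, $D_0=v\cdot\partial_q$ and $M_{ij}=L_{q_iv_j}-L_{q_jv_i}$. Since $h=L_q-D_0L_v$, differentiation gives
$$\begin{aligned}
\partial_{v_k}g_{ij}&=\partial_{v_j}g_{ik}, & \partial_{v_j}h_i&=M_{ij}-D_0g_{ij},\\
\partial_{q_i}g_{jk}-\partial_{q_j}g_{ik}&=\partial_{v_k}M_{ij}, & \partial_{q_j}h_i-\partial_{q_i}h_j&=D_0M_{ij}.
\end{aligned}\tag{6}$$
The second identity splits into $M=\frac12(h_v-h_v^T)$ and $D_0g=-\frac12(h_v+h_v^T)$. After eliminating $M$, (6) is a linear system for $(g,h)$ that has order at most one in $q$.

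The third identity, summed against $v_j$, gives
$$\partial_{q_i}(gv)_k=D_0g_{ik}+\sum_jv_j\,\partial_{v_k}M_{ij}.\tag{7}$$
The right side of (7) involves only $v$-derivatives of $h$.

**Step 2: the scale of the mass.** Choose balls $Q,B_0$ such that the closure of $Q\times B_0$ lies in $\Omega$ and consists of obstructed states. Let $Y(q)$ be the moment vector of Lemma 3 for $L_v(q,\cdot)$. It never vanishes, since $g$ is invertible.

Set $a(q)=\|f_L(q,\cdot)\|_{L^2(B)}$. Integrating (7) by parts in $v$ and using Lemma 3, we obtain
$$\|g(q,\cdot)\|_{L^2(B)}\le C|Y|,\qquad |\nabla_qY|\le C\|h(q,\cdot)\|_{L^1(B)}\le C'|Y|\,a.\tag{8}$$

Now suppose that $f_{L_\nu}\to f$ in $L^2(\Omega)$, with each $L_\nu$ as in the theorem. Then $a_\nu$ converges in $L^2(Q)$ to the bounded function $a_\infty(q)=\|f(q,\cdot)\|_{L^2(B)}$.

Multiply $L_\nu$ by a positive constant so that $\mu_\nu=\log|Y_\nu|$ has mean zero on $Q$. By (8), $|\nabla\mu_\nu|\le Ca_\nu$. The Poincaré and Rellich theorems give a subsequence with $\mu_\nu\to\mu$ almost everywhere and weakly in $H^1(Q)$. The limit satisfies $|\nabla\mu|\le Ca_\infty$, so it is bounded.

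**Step 3: a nonzero weak limit.** Choose $\chi\in C_c^\infty(\mathbb R;[0,1])$ equal to 1 within distance 1 of the range of $\mu$. Put $\chi_\nu(q)=\chi(\mu_\nu(q))$.

By (8), $\chi_\nu g_\nu$ is bounded in $L^2(Q\times B)$. A subsequence converges weakly to a symmetric matrix field $G$. Since the forces converge strongly, $\chi_\nu h_\nu\to Gf$ as distributions.

The pair $(\chi_\nu g_\nu,\chi_\nu h_\nu)$ satisfies (6) up to error terms. These are fixed differential operators applied to $g_\nu\nabla\chi_\nu$ and $h_\nu\nabla\chi_\nu$. Where $\nabla\chi_\nu\ne0$, the quantity $|Y_\nu|$ is bounded and $|\mu_\nu-\mu|\ge1$. So (8) gives
$$\int_{Q\times B}|\nabla\chi_\nu|\,(|g_\nu|+|h_\nu|)\le C\int_{\{|\mu_\nu-\mu|\ge1\}}(a_\nu+a_\nu^2)\,dq.$$
The right side tends to zero, because the measure of the set tends to zero and $a_\nu^2$ converges in $L^1$. Hence $(G,Gf)$ satisfies (6) as distributions.

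By (8), $\chi_\nu Y_\nu$ is bounded in $H^1(Q)$, so a subsequence converges strongly in $L^2(Q)$. Its limit is the moment vector of $G$, and this limit has modulus $e^\mu>0$. Therefore $G\ne0$.

**Step 4: Douglas's conditions.** The following classical computation is linear in $G$ with smooth coefficients, so it is valid for distributions.

With $h=Gf$, the first line of (6) gives $\Gamma G=M+2GN$. Its symmetric and antisymmetric parts are
$$\Gamma G=GN+N^TG,\qquad M=N^TG-GN.\tag{9}$$
The second line of (6) gives $\Gamma M=Gf_q-f_q^TG$. On the other hand, (9) gives
$$\Gamma M=(\Gamma N+N^2)^TG-G(\Gamma N+N^2).$$
Comparing the two shows that $G\Phi_0$ is symmetric. By (9),
$$G\Phi_{j+1}=\Gamma(G\Phi_j)-(G\Phi_j)N-N^T(G\Phi_j),$$
so $G\Phi_1$ and $G\Phi_2$ are symmetric as well. The obstruction forces $G=0$ almost everywhere, contradicting Step 3. ∎

## Appendix D: Example details and proof of Theorem 2(b)

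**Proof of Proposition 1(a).** For $n=2$, a state is obstructed if the traceless parts of $\Phi_0,\Phi_1,\Phi_2$ are linearly independent. Indeed, together with $I$ they then span all matrices, and only $G=0$ has a symmetric product with every matrix. Let $\Delta$ be the determinant of these three traceless parts in the basis
$$\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \varepsilon=\tfrac12[\sigma_3,\sigma_1].$$

For (3), both $N=\frac\beta2(|v|^8I+8|v|^6vv^T)$ and $\Phi_0$ are symmetric. The antisymmetric parts of $\Phi_1$ and $\Phi_2$ are therefore
$$[N,\Phi_0]\qquad\text{and}\qquad[\Gamma N,\Phi_0]+2[N,\Gamma\Phi_0].$$

Evaluate at $q=(1,0)$, $v=(0,1)$. All quantities are polynomials in $\beta$, so their leading terms can be computed along the Kepler circle $q=(\cos t,\sin t)$. Put $T=\sigma_3\cos2t+\sigma_1\sin2t$. Modulo multiples of $I$, we have $N=-2\beta T$ and $\Phi_0=-\frac32T+O(\beta)$ on this circle.

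At $t=0$, the traceless parts of $\Phi_0$ and $\Phi_1$ are thus $-\frac32\sigma_3+O(\beta)$ and $-3\sigma_1+O(\beta)$. The $\varepsilon$-components of $\Phi_0,\Phi_1,\Phi_2$ are $0$, $O(\beta^2)$ and $12\beta+O(\beta^2)$. Hence
$$\Delta=54\beta+O(\beta^2).$$
For small $\beta>0$, $\Delta$ is a nonzero analytic function on the connected set $\{q\ne0\}$, which proves the claim. The scaling $(q,t)\mapsto(\alpha q,\alpha^{3/2}t)$ replaces $\beta$ by $\alpha^{5/2}\beta$ and multiplies each $\Phi_j$ by a nonzero constant. The claim follows for every $\beta>0$. ∎

**Proof of Proposition 1(b).** Write $z=re^{i\theta}$. Let $\ell=\operatorname{Im}(\bar zw)$ be the angular momentum and $\zeta=-i\ell w-e^{i\theta}$ the eccentricity vector. Then $(\theta,\ell,\zeta)$ are coordinates where $\ell>0$ and $|\zeta|<1$, and
$$\dot\theta=\ell/r^2,\qquad \dot\ell=-\beta|w|^8\ell,\qquad \dot\zeta=-2\beta|w|^8(\zeta+e^{i\theta}).$$
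Thus $y=(\ell,\zeta)$ obeys $dy/d\theta=\beta Z(y,\theta)$. The field $Z$ is periodic in $\theta$, is independent of $\beta$, and has negative $\ell$-component. Its average $\bar Z$ over $\theta$ commutes with rotations of $\zeta$, so the line $\zeta=0$ is invariant under $\bar Z$.

Let $\bar\phi(y)$ be the value of $\zeta$ where the $\bar Z$-orbit of $y$ meets $\ell=\ell_2$. This function is smooth near the segment $\{\zeta=0,\ \ell_1\le\ell\le\ell_2\}$ and vanishes on it. The derivative $\partial_\zeta\bar\phi$ is invertible there, being the derivative of a flow map between transversals.

On the segment, $\partial_v\bar\phi=\partial_\zeta\bar\phi\;\partial_v\zeta$. At fixed $q$ and $\zeta=0$ we have
$$d\zeta=\ell e^{i\theta}(2\,dv_\perp-i\,dv_r),$$
where $v_r$ and $v_\perp$ are the radial and transverse velocities. Hence $\partial_v\bar\phi$ is invertible on $\Sigma$ if $\zeta_0$ is small.

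Now make the standard averaging substitution
$$\tilde y=y-\beta\int_0^\theta(Z-\bar Z)(y,\theta')\,d\theta',$$
which is periodic in $\theta$. In the slow time $\beta\theta$, the vector field for $\tilde y$ and its $\tilde y$-derivative differ uniformly by $O(\beta)$ from those of $\bar Z$.

Define $\phi$ as the value of $\tilde\zeta$ where the true orbit meets $\tilde\ell=\ell_2$. For small $\beta$, this is a smooth, single-valued first integral near $\Sigma$. Gronwall's inequality on a bounded slow-time interval, together with transversality, gives $\partial_y\phi\to\partial_y\bar\phi$ uniformly as $\beta\to0$. Since $\partial_v$ holds $\theta$ fixed, $\partial_v\phi$ is invertible on $\Sigma$ for small $\beta$. Lemma 1 now applies. ∎

**Proof of Theorem 2(b).** Let $f'$ be the force (3), and let $x_0'$ be an obstructed state with nonzero velocity. For $n=2$, Theorem 1 finishes the proof.

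For $n\ge3$, attach $n-2$ oscillators,
$$\ddot q_j=-d_jq_j-q_1\qquad(3\le j\le n),$$
with large distinct constants $d_j$, and call the full force $f$. If $f_{L'}$ approximates $f'$ in $C^s$, take
$$L=L'+\epsilon\sum_{j\ge3}\big(\tfrac12v_j^2-\tfrac12d_jq_j^2-q_1q_j\big).$$
This reproduces the oscillator equations exactly. For fixed $L'$, it changes the planar force by $O(\epsilon)$ in $C^1$. So $J_{s,p}(f)=0$ for all $s<1$ on a small ball around any state lying over $x'_0$.

To check the obstruction, let $D=\operatorname{diag}(d_j)$, and let $E$ be the $(n-2)\times2$ matrix whose rows all equal $e_1^T$. Then
$$\Phi_0=\begin{pmatrix}\Phi_0'&0\\E&D\end{pmatrix},\qquad \Phi_1=\begin{pmatrix}\Phi_1'&0\\-EN'&0\end{pmatrix},$$
and $\Phi_2$ has upper left block $\Phi_2'$. Suppose that $G$, $G\Phi_0$, $G\Phi_1$ and $G\Phi_2$ are symmetric.

The lower right block of $G$ commutes with $D$, so it equals $\operatorname{diag}(\gamma_j)$. The rows $b_j^T$ of the lower left block of $G$ satisfy
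$$b_j^T(d_jI-\Phi_0')=\gamma_je_1^T,\qquad b_j^T\Phi_1'=\gamma_je_1^TN'.$$
The first equation gives $|b_j|\le|\gamma_j|/(d_j-\|\Phi_0'\|)$. Since $N'$ is positive definite, the second gives $|\gamma_j|\le C|b_j|$, with $C$ independent of $d_j$. For large $d_j$, both $b_j$ and $\gamma_j$ vanish.

The remaining block of $G$ vanishes because $f'$ is obstructed. So $f$ is obstructed at the chosen state, and hence on a ball around it. ∎

**Genericity.** At a fixed state, a force is unobstructed exactly when the maximal minors of a linear system vanish. These minors are polynomials in the derivatives of $f$ up to order four. An affine change of $q$ conjugates the matrices $\Phi_j$ and moves the example above to any prescribed state with $v\ne0$. The minors are therefore not all identically zero, and the forces obstructed at that state form an open dense set in $C^4$.
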